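\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\rmQ}{\mathrm{Q}}
\newcommand{\rmV}{\mathrm{V}}
\newcommand{\rmR}{\mathrm{R}}
\newcommand{\rmI}{\mathrm{I}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e},k,n}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\OP}{O_{\mathrm{P}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The Second-Order Cost of Unknown Source and Noise Laws in Memoryless Joint Source-Channel Coding with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
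\maketitle

\begin{abstract}
We study the transmission of a real memoryless source, under quadratic distortion, over an additive memoryless channel when neither law is known. The terminals share randomness and the channel input is spherical or i.i.d.\ Gaussian. We determine when a single code attains both the rate and the dispersion of the best such code designed with full knowledge of the two laws. One explicit code does so for every source of finite variance and every noise of finite variance and finite Fisher information. On this class, its rate strictly exceeds that of the nearest neighbor scheme of Zhou, Tan and Motani unless both laws are centered Gaussian. For an arbitrary class of noise densities with finite variance and varentropy, such a code exists if and only if the class has a universal density with redundancy $o(\sqrt n)$ in probability. For noise with $r\ge2$ moments and Hellinger smoothness $\beta\le1$, this happens if and only if $1/(2\beta)+1/r\le1$, and beyond this boundary we find the exact exponent of the loss. The characterization also holds on the modulo-additive channel, where the benchmark is the optimum over all codes. All limits are pointwise in the two laws.
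\end{abstract}

\section{Introduction}
Shannon~\cite{shannon} showed that the number of source symbols per channel use that can be reproduced within distortion $D$ is the capacity divided by the rate-distortion function. For regular sources and channels, the backoff from this ratio at blocklength $n$ is of order $1/\sqrt n$ and is governed by the joint source-channel coding (JSCC) dispersion~\cite{wik,kvjscc}. When the source and the noise are real-valued, their laws are infinite-dimensional objects that a designer rarely knows. One would like a code that does not depend on them.

Our starting point is the work of Zhou, Tan and Motani~\cite{ztm}, which builds on that of Lapidoth~\cite{lap96,lap97} and its refinements~\cite{std,ztmrd}. Their code uses Gaussian codebooks, partitions source sequences by power, and decodes with a regularized nearest neighbor rule. For all sources and noises with six moments, it attains the rate of the {\em Gaussian} pair with the same powers, with a dispersion determined by the fourth moments. As they point out, this need not be optimal for the pair actually present. The same channel codebook can support a much larger rate if the rest of the system is tailored to the true laws.

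We ask whether that tailoring is necessary. Can one code match the informed system, in both rate and dispersion, for all pairs at once? The two laws turn out to play different roles. Ignorance of a finite-variance source never costs anything at second order. Ignorance of the noise costs exactly the redundancy incurred in compressing the noise sequence, and this may be smaller or larger than $\sqrt n$.

\subsection{Main Contributions and Related Works}
As in~\cite{ztm}, probabilities are averaged over the random code and limits are taken with the laws fixed. Our converses on the real line apply to all encoders and decoders for which the channel input is spherical or i.i.d.\ Gaussian, whatever the source sequence.

\begin{enumerate}
\item We construct one code that attains the informed rate and dispersion for every finite-variance source and every noise with finite variance and finite Fisher information (Theorem~\ref{thm:second}). For finite alphabets, codes of this kind come from the method of types~\cite{csiszar80,wik}. Second-order universality is also known for channels in exponential families~\cite{hayashi} and for lossy compression with a finite reproduction alphabet~\cite{kont}. Here both laws range over nonparametric classes with unbounded support. Other work on unknown channels compares universal decoders with maximum likelihood~\cite{fl,ef}, or analyzes source-channel codes designed for one channel and used on another~\cite{mvd}.

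\item For noise densities with finite variance and varentropy, we describe, up to $o(\sqrt n)$ nats, what a single code can achieve simultaneously on all of them (Theorem~\ref{thm:reduction}). Every probability assignment for the noise gives a code. Conversely, every code gives a probability assignment that does at least as well. The link between decoding and compressing the noise is classical for linear codes over finite fields~\cite{csiszar82}. To our knowledge, this second-order equivalence for real channels is new.

\item We find the sharp boundary $1/(2\beta)+1/r=1$ for noise with $r\ge 2$ moments and smoothness $\beta\le1$, and the exponent of the loss beyond it (Theorem~\ref{thm:rough}). The redundancy estimates use ideas from histogram coding~\cite{rsy,bc} and from coding on countable alphabets~\cite{bgg}. The boundary case, which contains the finite Fisher information class, requires estimates free of logarithmic factors.

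\item On the modulo-additive channel we obtain the same equivalence with no restriction on the code, relative to the true capacity and dispersion (Theorem~\ref{thm:mod}).
\end{enumerate}

\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:setup} describes the model and the code, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofred} proves the equivalence with noise compression. Section~\ref{sec:proofrest} deduces the other theorems from it. The appendices prove the supporting lemmas.

\section{The Joint Source-Channel Coding Setup}
\label{sec:setup}
\subsection{Notation}
Logarithms are natural, $\rmQ$ is the standard Gaussian tail function, and $\mathrm D(\cdot\|\cdot)$ is relative entropy. The distortion is $d(s^k,\hat s^k):=\|s^k-\hat s^k\|^2/k$. We write $p^n$ for the $n$-fold product of $p$. The symbols $\oP$ and $\OP$ denote orders in probability, and $A_n\le B_n+\oP(a_n)$ means that $(A_n-B_n)^+/a_n\to0$ in probability. The letter $C$ denotes finite constants that do not depend on the blocklength.

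\subsection{System Model}
Fix $P>0$ and $D>0$. The source $S^k$ is i.i.d.\ with law $P_S$. The channel is $Y^n=X^n+Z^n$, where $Z^n$ is i.i.d.\ with density $p$ and independent of $S^k$. We call the source and the noise {\em admissible} if, respectively,
\begin{align}
D<\Var[S]<\infty,\qquad\text{and}\qquad \E[Z^2]<\infty,\quad \E[\log^2p(Z)]<\infty.
\end{align}

\begin{definition}
\label{def:code}
A {\em code} specifies, for each $(k,n)$, a shared random variable $U$ independent of $(S^k,Z^n)$, an encoder $X^n=f(S^k,U)$ and a decoder $\phi(Y^n,U)\in\bbR^k$. It is an {\em $\mathrm{sp}$-input code} if, for every $s^k$, the vector $f(s^k,U)$ is uniform on the sphere of radius $\sqrt{nP}$. It is an {\em $\mathrm{iid}$-input code} if this vector has i.i.d.\ $\calN(0,P)$ entries.
\end{definition}
We fix $\ddagger\in\{\mathrm{sp},\mathrm{iid}\}$ throughout. For a $\ddagger$-input code, $S^k$, $X^n$ and $Z^n$ are independent, and their joint law does not depend on the code.

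Our construction uses types of integer sequences. Divide $\bbZ$ into shells: shell $0$ is $\{0\}$, and shell $l\ge1$ is $\{j:2^{l-1}\le|j|<2^l\}$. Shell $l$ has $2^l$ elements. For $x\in\bbZ^m$, let $n_l$ count the entries in shell $l$, let $\Lambda$ be the largest occupied shell, and let $\mathcal T(x)$ be the set of rearrangements of $x$. Put
\begin{align}
\Gamma(x):=(\Lambda+1)\log(2m+2)+\sum_{l=0}^{\Lambda}\log\binom{2^l+n_l-1}{n_l},\qquad
T_m(x):=\frac{e^{-\Gamma(x)}}{|\mathcal T(x)|}.\label{def:gamma}
\end{align}
For given $\Lambda$ there are at most $(m+1)^{\Lambda+1}$ vectors of shell counts, and the product of the binomial coefficients is the number of types with those counts. Hence $\sum_xT_m(x)\le1$. An i.i.d.\ law is constant on $\mathcal T(x)$, so
\begin{align}
T_m(x)\ge e^{-\Gamma(x)}w^m(x)\quad\text{for every probability mass function $w$ on $\bbZ$}.\label{eq:dominate}
\end{align}
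Let $\pi_k$ be the probability measure on $\bbR^k$ obtained by placing mass $T_k(x)/(\nu(\nu+1))$ at $2^{-\nu}x$ for each integer $\nu\ge1$ and each $x\in\bbZ^k$, and the remaining mass at the origin.

A {\em noise model} is a sequence $q=(q_n)$ of measurable functions $q_n:\bbR^n\to[0,\infty]$ with $\int q_n\le1$. Our main example is the histogram model
\begin{align}
q_n^*(z^n):=\sum_{\nu\ge1}\frac{2^{\nu n}}{\nu(\nu+1)}\,T_n\big(\lfloor2^\nu z_1\rfloor,\ldots,\lfloor2^\nu z_n\rfloor\big).
\end{align}

\begin{definition}
\label{def:ourcode}
For a noise model $q$, the $\ddagger$-input code $\calC(q)$ has the following parts.
\begin{enumerate}
\item Mutually independent source codewords $\hat S^k(j)\sim\pi_k$ and channel codewords $X^n(j)$ of type $\ddagger$, for $j\ge1$.
\item An encoder that sends $X^n(J)$, where $J:=\min\{j:d(S^k,\hat S^k(j))\le D\}$.
\item A decoder that outputs $\hat S^k(\hat J)$, where
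\begin{align}
\hat J:=\argmin_{j\ge1}\ \big\{-\log q_n(Y^n-X^n(j))+\log j\big\}.\label{decoder}
\end{align}
If there is no unique minimizer, the decoder outputs zero.
\end{enumerate}
\end{definition}
The atoms of $\pi_k$ are dense, so $J$ is finite almost surely.

\subsection{Motivation for and Remarks on the System Model}
Definition~\ref{def:code} keeps the channel input of~\cite{ztm} and frees everything else. It includes their scheme, if a codeword is also sent when their encoder declares an error. It also includes every digital, analog or hybrid code with inputs of energy $nP$ followed by a shared uniform rotation. The best input law depends on the noise, which the encoder never observes. The Gaussian input is the natural compromise, since its mutual information is within half a bit of capacity for every noise~\cite{ze}.

If $q_n$ is the standard Gaussian density, then \eqref{decoder} minimizes $\|Y^n-X^n(j)\|^2+2\log j$, a regularized nearest neighbor rule like that of~\cite{ztm}. With $q^*$, the energy of the residual is replaced by its description length. The code $\calC(q^*)$ involves neither $P_S$ nor $p$, nor any moment or smoothness parameter. First-match encoding is taken from~\cite{kont,kvjscc}. The error bound that results from the weight $1/j$ is akin to that of Li and Anantharam~\cite{la}.

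\subsection{Definitions}
The excess-distortion probability is $\Pe:=\Pr\{d(S^k,\phi(Y^n,U))>D\}$. The {\em redundancy} of a noise model $q$ at $p$ is
\begin{align}
\Delta_n:=\log\frac{p^n(Z^n)}{q_n(Z^n)}.
\end{align}
Since $\E[e^{-\Delta_n}]\le1$, we always have
\begin{align}
\Pr\{\Delta_n<-t\}\le e^{-t}.\label{eq:nonneg}
\end{align}

\begin{definition}
For $0<\beta\le1$ and $2\le r<\infty$, let $\calF_{\beta,r}$ be the set of densities $p$ such that $\E[|Z|^r]<\infty$ and, for some $K<\infty$,
\begin{align}
\int\big(\sqrt{p(z+t)}-\sqrt{p(z)}\big)^2\,\mathrm dz\le Kt^{2\beta}\quad\text{for all }t>0.\label{def:smooth}
\end{align}
Set
\begin{align}
\kappa:=\frac1{2\beta}+\frac1r,\qquad\alpha:=\frac{\kappa}{1+\kappa}.
\end{align}
\end{definition}
For $\beta=1$, condition \eqref{def:smooth} says that $\sqrt p$ has a square-integrable derivative. Thus $\calF_{1,2}$ consists of the densities with finite variance and finite Fisher information. All members of $\calF_{\beta,r}$ are admissible (Lemma~\ref{lem:hist}).

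\section{Main Results and Discussions}
\label{sec:main}
\subsection{Preliminaries}
For an admissible source, let $\rmR>0$ be its rate-distortion function at $D$. Let $(S,\hat S)$ attain it, let $\mu$ be the law of $\hat S$, and let $-\lambda<0$ be the slope of a supporting line of the rate-distortion curve at $D$. The tilted information~\cite{csiszar74,kvlossy} and the source dispersion are
\begin{align}
\jmath(s):=-\lambda D-\log\int e^{-\lambda(s-y)^2}\mu(\mathrm dy),\qquad \rmV_{\mathrm s}:=\Var[\jmath(S)].
\end{align}
Lemma~\ref{lem:tilt} shows that these objects exist and that $\rmV_{\mathrm s}<\infty$. Any choice of them may be used.

For an admissible noise, let $G\sim\calN(0,P)$ be independent of $Z$. Let $p_Y$ be the density of $G+Z$ and $\rmF\in(0,1/P]$ its Fisher information. Define
\begin{align}
\imath(x,z)&:=\log\frac{p(z)}{p_Y(x+z)},&\rmI&:=\E[\imath(G,Z)]=I(G;G+Z),\\
\rmV_{\mathrm c}^{\mathrm{iid}}&:=\Var[\imath(G,Z)],&\rmV_{\mathrm c}^{\mathrm{sp}}&:=\rmV_{\mathrm c}^{\mathrm{iid}}-\tfrac12P^2\rmF^2.
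\end{align}
Both variances are finite and positive (Lemma~\ref{lem:channel}). The informed rate and dispersion are
\begin{align}
\rho:=\frac{\rmI}{\rmR},\qquad \rmV_\ddagger:=\frac{\rho\rmV_{\mathrm s}+\rmV_{\mathrm c}^\ddagger}{\rmR^2}.
\end{align}
We abbreviate $\jmath_k:=\sum_{i\le k}\jmath(S_i)$, $\imath_n:=\sum_{i\le n}\imath(X_i,Z_i)$ and $k_n(L):=\lfloor n\rho-L\sqrt n\rfloor$. A code is {\em second-order optimal at $(P_S,p)$} if
\begin{align}
\lim_{n\to\infty}\mathrm P_{\mathrm e,k_n(L),n}=\rmQ\big(L/\sqrt{\rmV_\ddagger}\big)\quad\text{for every }L\in\bbR.\label{def:opt}
\end{align}
Such a code sends $\lfloor n\rho-\sqrt{n\rmV_\ddagger}\,\rmQ^{-1}(\varepsilon)\rfloor$ symbols with excess-distortion probability tending to $\varepsilon$, for every $\varepsilon\in(0,1)$.

\subsection{Second-Order Asymptotics}
\begin{theorem}
\label{thm:second}
The following claims hold for every admissible source.
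\begin{enumerate}
\item[(i)] For every admissible noise, every $L\in\bbR$ and every $\ddagger$-input code, even one designed for $(P_S,p)$,
\begin{align}
\liminf_{n\to\infty}\mathrm P_{\mathrm e,k_n(L),n}\ge\rmQ\big(L/\sqrt{\rmV_\ddagger}\big).
\end{align}
\item[(ii)] The code $\calC(q^*)$ is second-order optimal at $(P_S,p)$ whenever $p\in\calF_{\beta,r}$ with $\frac1{2\beta}+\frac1r\le1$. In particular, this holds for every noise with finite variance and finite Fisher information.
\end{enumerate}
\end{theorem}
Section~\ref{sec:proofsecond} contains the proof. We make three comments.

First, normalize as in~\cite{ztm}, so that $\E[S^2]=\sigma^2$ and $\E[Z^2]=1$. Then
\begin{align}
\rho\ge\frac{\log(1+P)}{\log(\sigma^2/D)},\label{eq:compare}
\end{align}
where the right side is the rate in~\cite{ztm}, and equality holds only if both laws are centered Gaussian. Indeed, the entropy power inequality gives $\rmI\ge\frac12\log(1+P/N)$, where the entropy power $N$ of $Z$ is less than one unless $Z\sim\calN(0,1)$. A Gaussian forward test channel gives $\rmR\le\frac12\log(\sigma^2/D)$, strictly unless its output, and hence $S$, is centered Gaussian. For the Gaussian pair and spherical inputs, \eqref{def:opt} is the optimum over all codes with per-codeword power $P$~\cite{kvjscc}. The gain on other pairs therefore costs nothing at second order on the Gaussian one.

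Second, fourth moments play no role and may be infinite. Part (ii) covers Laplace noise, Student noise with more than two degrees of freedom, and any finite-variance noise plus an independent Gaussian component of positive variance. The source may be discrete, continuous or singular.

Finally, the source half of the code is of separate interest. By Lemma~\ref{lem:cover}, its first $\exp\{k\rmR+\sqrt{k\rmV_{\mathrm s}}\,\rmQ^{-1}(\varepsilon)\}$ codewords have excess-distortion probability at most $\varepsilon+o(1)$ for every admissible source with $\rmV_{\mathrm s}>0$. The dispersion theorem of~\cite{kvlossy} has a finer remainder, but it assumes a known source and a ninth moment of the distortion.

\subsection{Arbitrary Classes of Noise Laws}
\begin{theorem}
\label{thm:reduction}
In (i) and (ii), $\eta>0$ is arbitrary and $k$ is any sequence with $k=\Theta(n)$.
\begin{enumerate}
\item[(i)] For every noise model $q$, the code $\calC(q)$ satisfies, for every admissible source and noise,
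\begin{align}
\Pe\le\Pr\{\jmath_k>\imath_n-\Delta_n-\eta\sqrt n\}+o(1).\label{eq:ach}
\end{align}
\item[(ii)] For every $\ddagger$-input code and every admissible source, there is one noise model $q$ such that, for every admissible noise,
\begin{align}
\Pe\ge\Pr\{\jmath_k>\imath_n-\Delta_n+\eta\sqrt n\}-o(1).\label{eq:conv}
\end{align}
\item[(iii)] For any class $\calF$ of admissible noise densities, the following are equivalent.
\begin{enumerate}
\item[(a)] For some admissible source, some $\ddagger$-input code is second-order optimal for every $p\in\calF$.
\item[(b)] Some noise model has $\Delta_n=\oP(\sqrt n)$ for every $p\in\calF$.
\item[(c)] Some $\ddagger$-input code is second-order optimal for every admissible source and every $p\in\calF$.
\end{enumerate}
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proofred}.

Parts (i) and (ii) show that the codes $\calC(q)$ form a complete class up to $o(\sqrt n)$ nats. Any $\ddagger$-input code, even one that knows the source law, is matched on all admissible noise laws simultaneously by one of them.

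Condition (b) involves no coding problem. By mixing models, it is preserved under countable unions of classes. It also holds if $\calF$ is covered by $e^{o(1/\delta)}$ sets of the form $\{p:\mathrm D(p\|p')\le\delta\}$ as $\delta\to0$. To see this, mix the products of the centers uniformly, as in~\cite{yb}, letting $\delta\sqrt n$ tend to zero slowly.

\subsection{Rough or Heavy-Tailed Noise}
\begin{theorem}
\label{thm:rough}
Suppose that $\frac1{2\beta}+\frac1r>1$, so that $\alpha>\frac12$. Fix any admissible source.
\begin{enumerate}
\item[(i)] For every $p\in\calF_{\beta,r}$ and $c>0$, the code $\calC(q^*)$ has $\Pe\to0$ along $k=\lfloor n\rho-cn^\alpha\rfloor$.
\item[(ii)] For every $\ddagger$-input code and every $a<\alpha$, there is $p\in\calF_{\beta,r}$ such that $\Pe\to1$ along every sequence $k=\Theta(n)$ with $k\ge n\rho-n^a$.
\end{enumerate}
\end{theorem}
We prove this in Section~\ref{sec:proofrough}. Together with Theorem~\ref{thm:second}, it shows that one $\ddagger$-input code can be second-order optimal on all of $\calF_{\beta,r}$ if and only if $\frac1{2\beta}+\frac1r\le1$. With the six noise moments assumed in~\cite{ztm}, the condition is $\beta\ge3/5$. The density in (ii) does not vary with $n$, and the failure occurs at all large blocklengths.

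\subsection{The Modulo-Additive Channel}
Now let $Y_i=X_i+Z_i \bmod 1$, with unconstrained inputs in $[0,1)$. Call a density $p$ on $[0,1)$ admissible if $0<\Var[\log p(Z)]<\infty$. Put $\imath(x,z):=\log p(z)$. Then $\rmI=\E[\log p(Z)]$ is the capacity, and we replace $\rmV_{\mathrm c}^\ddagger$ by $\Var[\log p(Z)]$. In $\calC(q)$, the channel codewords are now uniform and the subtraction in \eqref{decoder} is modulo one.

\begin{theorem}
\label{thm:mod}
On this channel, Theorem~\ref{thm:second}(i) and Theorem~\ref{thm:reduction} hold with ``$\ddagger$-input code'' replaced by ``code''. Consider the admissible densities that satisfy \eqref{def:smooth} when extended by zero to $\bbR$. If $\beta>\frac12$, then $\calC(q^*)$ is second-order optimal for all of them and all admissible sources. If $\beta<\frac12$, then for no admissible source is any code second-order optimal for all of them.
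\end{theorem}
The proof is in Section~\ref{sec:proofmod}. It shows that the threshold phenomenon does not come from the restriction to Gaussian inputs. We do not treat $\beta=\frac12$ on this channel.

\section{Proof of the Equivalence with Noise Compression (Theorem~\ref{thm:reduction})}
\label{sec:proofred}
\subsection{Preliminaries}
The four lemmas below are proved in the appendices. Parts (i) and (ii) of the first are due to Csisz\'ar~\cite{csiszar74}.

\begin{lemma}
\label{lem:tilt}
For an admissible source, an optimal pair $(S,\hat S)$ exists, $\rmR>0$, and the following hold.
\begin{enumerate}
\item[(i)] Given $S=s$, the law of $\hat S$ has density $y\mapsto e^{\jmath(s)+\lambda D-\lambda(s-y)^2}$ with respect to $\mu$. Also $\E[(S-\hat S)^2]=D$ and $\E[\jmath(S)]=\rmR$.
\item[(ii)] $\E[e^{\jmath(S)+\lambda D-\lambda(S-y)^2}]\le1$ for every $y\in\bbR$.
\item[(iii)] $\E[\jmath(S)^2]<\infty$, $\E[(S-\hat S)^4]<\infty$, and $v:=\E\big[\Var[(S-\hat S)^2\,|\,S]\big]>0$.
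\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:cover}
For every admissible source, the index in Definition~\ref{def:ourcode} satisfies $\log J\le\jmath_k+\oP(\sqrt k)$.
\end{lemma}

\begin{lemma}
\label{lem:hist}
Every $p\in\calF_{\beta,r}$ is admissible, and the redundancy of $q^*$ at $p$ is $\oP(n^\alpha)$.
\end{lemma}

\begin{lemma}
\label{lem:channel}
Let the noise be admissible and let $X^n$ be of type $\ddagger$.
\begin{enumerate}
\item[(i)] For $m\le n-2$, any $m$ coordinates of $X^n$ have a joint density at most $C\sqrt{n/(n-m)}$ times the i.i.d.\ $\calN(0,P)$ density. Hence the corresponding coordinates of $Y^n$ have a joint density at most $C\sqrt{n/(n-m)}\,p_Y^m$.
\item[(ii)] We have $0<\rmV_{\mathrm c}^\ddagger<\infty$, and $(\imath_n-n\rmI)/\sqrt n$ converges in law to $\calN(0,\rmV_{\mathrm c}^\ddagger)$.
\end{enumerate}
\end{lemma}

We will repeatedly use the identity
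\begin{align}
\imath_n-\Delta_n=\log q_n(Z^n)-\log p_Y^n(Y^n).\label{eq:identity}
\end{align}
Take the source blocks to be prefixes of one infinite sequence independent of $(X^n,Z^n)$, and put $A_n(L):=(\imath_n-\jmath_{k_n(L)})/\sqrt n$. Lemmas~\ref{lem:tilt} and~\ref{lem:channel}, the central limit theorem and the law of large numbers give
\begin{align}
A_n(0)\to\calN(0,\rmR^2\rmV_\ddagger)\ \text{ in law},\qquad A_n(L)=A_n(0)+L\rmR+\oP(1).\label{eq:clt}
\end{align}

\subsection{Achievability Proof}
Let $\bar X^n$ be an independent codeword, and set $\bar q_n(y^n):=\E[q_n(y^n-\bar X^n)]$, so that $\int\bar q_n\le1$. Given $(S^k,J,X^n(J),Z^n)$, the other channel codewords are i.i.d.\ copies of $\bar X^n$. An excess distortion requires one of them to score at least as well as $X^n(J)$ in \eqref{decoder}. When $q_n(Z^n)>0$, the conditional probability of this is at most
\begin{align}
\sum_{j\ge1}\Pr_{\bar X^n}\Big\{\frac{J\,q_n(Y^n-\bar X^n)}{q_n(Z^n)}\ge j\Big\}\le\frac{J\,\bar q_n(Y^n)}{q_n(Z^n)}.\label{eq:union}
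\end{align}

To bound $\bar q_n(Y^n)$, let $m=n-2$ and let $\bar q_{n,m}$ be the marginal of $\bar q_n$ on the first $m$ coordinates. Integrating first over $Z_{n-1}$ and $Z_n$, and then using Lemma~\ref{lem:channel}(i), we get
\begin{align}
\E\bigg[\frac{\bar q_n(Y^n)}{p_Y^m(Y^m)\,p(Z_{n-1})p(Z_n)}\bigg]\le\E\bigg[\frac{\bar q_{n,m}(Y^m)}{p_Y^m(Y^m)}\bigg]\le C\sqrt n.
\end{align}
The last two summands of $\imath_n$ are $\OP(1)$, again by Lemma~\ref{lem:channel}(i). Markov's inequality therefore gives $\log\bar q_n(Y^n)\le\log p_Y^n(Y^n)+\oP(\sqrt n)$.

By Lemma~\ref{lem:cover} and \eqref{eq:identity}, the logarithm of the right side of \eqref{eq:union} is at most $\jmath_k-\imath_n+\Delta_n+\oP(\sqrt n)$. Outside the event in \eqref{eq:ach} and an event of vanishing probability, the conditional error probability is thus at most $e^{-\eta\sqrt n/2}$. This proves (i).

\subsection{Converse Proof}
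We turn the given code into a noise model. The calculation starts from that of~\cite[Theorem~1]{kvjscc}, but its reference output density must now be independent of $p$. This is possible because the Gaussian input smooths the noise.

For every admissible $p$, the density $p_Y$ has finite variance and finite Fisher information, so $p_Y\in\calF_{1,2}$, a class with $\alpha=\frac12$. Let $u_n$ be the product of $q^*_{\lfloor n/2\rfloor}$ and $q^*_{\lceil n/2\rceil}$, applied to the two halves of its argument. By Lemma~\ref{lem:channel}(i), the law of each half of $Y^n$ is bounded by a constant times the i.i.d.\ law. Applying Lemma~\ref{lem:hist} to each half gives
\begin{align}
\log p_Y^n(Y^n)\le\log u_n(Y^n)+\oP(\sqrt n)\quad\text{for every admissible }p.\label{eq:output}
\end{align}

Given the code and the source, define
\begin{align}
q_{k,n}(z^n):=\E\Big[1\{d(S^k,\phi(X^n+z^n,U))\le D\}\,e^{\jmath_k}\,u_n(X^n+z^n)\Big],\label{eq:extract}
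\end{align}
where $X^n=f(S^k,U)$ and the expectation is over $(S^k,U)$. For every fixed $\hat s^k$, Lemma~\ref{lem:tilt}(ii) gives
\begin{align}
\E\big[1\{d(S^k,\hat s^k)\le D\}e^{\jmath_k}\big]\le\prod_{i=1}^k\E\big[e^{\jmath(S_i)+\lambda D-\lambda(S_i-\hat s_i)^2}\big]\le1.
\end{align}
Substitute $y^n=X^n+z^n$ and use the independence of $S^k$ and $U$. This yields
\begin{align}
\int q_{k,n}=\int u_n(y^n)\,\E\big[1\{d(S^k,\phi(y^n,U))\le D\}e^{\jmath_k}\big]\,\mathrm dy^n\le1.
\end{align}
Hence $q_n:=\sum_{k\ge1}q_{k,n}/(k(k+1))$ is a noise model that does not depend on $p$.

Now fix $p$, and let $W:=1\{d(S^k,\phi(Y^n,U))\le D\}e^{\jmath_k}u_n(Y^n)$. By \eqref{eq:extract}, $\E[W|Z^n]=q_{k,n}(Z^n)$. By Markov's inequality, with probability at least $1-1/n$,
\begin{align}
W\le n\,q_{k,n}(Z^n)\le nk(k+1)\,q_n(Z^n).
\end{align}
If this holds and the distortion is at most $D$, then \eqref{eq:output} and \eqref{eq:identity} give
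\begin{align}
\jmath_k\le\log q_n(Z^n)-\log u_n(Y^n)+O(\log n)\le\imath_n-\Delta_n+\oP(\sqrt n).
\end{align}
So the event in \eqref{eq:conv} implies an excess distortion, outside an event of vanishing probability. This proves (ii).

\subsection{The Three Equivalent Conditions}
Combine \eqref{eq:conv}, \eqref{eq:nonneg} and \eqref{eq:clt}, and let $\eta\downarrow0$. For every $\ddagger$-input code, this gives
\begin{align}
\liminf_{n\to\infty}\mathrm P_{\mathrm e,k_n(L),n}\ge\rmQ\big(L/\sqrt{\rmV_\ddagger}\big).\label{eq:informed}
\end{align}
Under (b), \eqref{eq:ach} and \eqref{eq:clt} give the matching upper bound for $\calC(q)$. So (b) implies (c), which clearly implies (a).

Assume (a). Take the model $q$ from (ii), fix $p\in\calF$, and write $A_n:=A_n(0)$ and $\delta_n:=\Delta_n/\sqrt n$. Let $A\sim\calN(0,\rmR^2\rmV_\ddagger)$. By \eqref{def:opt}, \eqref{eq:conv} and \eqref{eq:clt},
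\begin{align}
\limsup_{n\to\infty}\Pr\{A_n-\delta_n<-L\rmR-2\eta\}\le\Pr\{A<-L\rmR\}
\end{align}
for all $L$ and all $\eta>0$. Hence $\liminf_n\Pr\{A_n-\delta_n\ge x\}\ge\Pr\{A\ge x\}$ for all $x$. Integrating against $(1+x^2)^{-1}$ and using Fatou's lemma, we obtain $\limsup_n\E[B_n]\le0$, where
\begin{align}
B_n:=\arctan A_n-\arctan(A_n-\delta_n).
\end{align}
The variables $B_n$ are bounded, and their negative parts tend to zero in probability by \eqref{eq:nonneg}. Therefore $B_n\to0$ in probability. Since $(A_n)$ is tight, $\delta_n\to0$ in probability. This is (b).

\section{Proofs of the Remaining Results (Theorems~\ref{thm:second}, \ref{thm:rough} and~\ref{thm:mod})}
\label{sec:proofrest}
\subsection{Second-Order Asymptotics}
\label{sec:proofsecond}
Theorem~\ref{thm:second}(i) is \eqref{eq:informed}. If $\kappa\le1$, then $\alpha\le\frac12$, and $q^*$ has redundancy $\oP(\sqrt n)$ by Lemma~\ref{lem:hist}. Part (ii) now follows from \eqref{eq:ach}, \eqref{eq:clt} and part (i).

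\subsection{Rough or Heavy-Tailed Noise}
\label{sec:proofrough}
For $k=\Theta(n)$ and any admissible pair,
\begin{align}
\imath_n-\jmath_k=\rmR(n\rho-k)+\OP(\sqrt n).\label{eq:margin}
\end{align}
Since $\alpha>\frac12$, Theorem~\ref{thm:rough}(i) follows from \eqref{eq:margin}, Lemma~\ref{lem:hist} and \eqref{eq:ach}.

For part (ii), let $q$ be the model that Theorem~\ref{thm:reduction}(ii) extracts from the code. Fix $b$ with $\max\{a,\frac12\}<b<\alpha$. By \eqref{eq:conv} and \eqref{eq:margin}, it suffices to find $p\in\calF_{\beta,r}$ and $c_0>0$ such that
\begin{align}
\Pr\{\Delta_n\ge c_0n^b\}\to1.\label{eq:goal}
\end{align}

\subsubsection{A Family of Densities}
Let $\gamma:=1/(2\beta\kappa)$, so that $1-\gamma=1/(r\kappa)$. For $j\ge1$, put $h_j:=j^{-\gamma}$, and let $w_j$ be proportional to $j^{-1/b}$ with $\sum_jw_j=1$. Lay consecutive cells $[x_j,x_j+2h_j)$ on the line, starting from $x_1=0$. Let $\varphi(t):=\sqrt2\sin(\pi t)1\{0\le t\le1\}$. For $\theta\in\{0,1\}^{\mathbb N}$, define
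\begin{align}
\sqrt{p_\theta}:=\sum_{j\ge1}g_j,\qquad g_j(z):=\sqrt{\frac{w_j}{h_j}}\,\varphi\Big(\frac{z-x_j}{h_j}-\theta_j\Big).
\end{align}
Thus cell $j$ has mass $w_j$, all of it in the half selected by $\theta_j$.

For each $z$ and $t$, at most two of the differences $g_j(z+t)-g_j(z)$ are nonzero. So the left side of \eqref{def:smooth} is at most
\begin{align}
C\sum_jw_j\min\{1,t^2/h_j^2\}\le Ct^{2\beta}\sum_jw_jh_j^{-2\beta}\le Ct^{2\beta}\sum_jj^{-1/b+2\beta\gamma}.\label{eq:modulus}
\end{align}
Cell $j$ lies in $[0,Cj^{1-\gamma}]$, so $\E[|Z|^r]\le C\sum_jj^{-1/b+r(1-\gamma)}$. Both series converge, because $2\beta\gamma=r(1-\gamma)=1/\kappa$ and $1/b>1+1/\kappa$. Hence every $p_\theta$ belongs to $\calF_{\beta,r}$.

\subsubsection{A Lower Bound on the Redundancy}
Let the $\theta_j$ be independent fair bits, and let $\bar p_n$ be the average of $p_\theta^n$. Let $K_n$ be the number of cells visited by $Z^n$. Changing $\theta_j$ leaves $p_\theta^n(Z^n)$ unchanged if cell $j$ is not visited, and makes it zero otherwise. Therefore
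\begin{align}
\bar p_n(Z^n)=2^{-K_n}p_\theta^n(Z^n)\quad\text{almost surely under }p_\theta.
\end{align}
Averaged over $\theta$, the probability that $q_n(Z^n)>n^2\bar p_n(Z^n)$ is at most $n^{-2}$. These bounds are summable, so for almost every $\theta$ this probability tends to zero. Fix such a $\theta$. With probability tending to one,
\begin{align}
\Delta_n\ge K_n\log2-2\log n.
\end{align}

The variable $K_n$ is a classical occupancy count~\cite{karlin}. There are $\Theta(n^b)$ cells with $w_j\ge1/n$, and each is visited with probability at least $1-1/e$. The indicators of visits are negatively correlated, so $\Var[K_n]\le\E[K_n]$. Chebyshev's inequality gives \eqref{eq:goal}.

\subsection{The Modulo-Additive Channel}
\label{sec:proofmod}
Repeat Section~\ref{sec:proofred} on $[0,1)^n$, with $p_Y=1$ and $u_n=1$. For uniform codewords, $\bar q_n\le1$ in \eqref{eq:union}. The bound \eqref{eq:output} is trivial, and the substitution following \eqref{eq:extract} preserves Lebesgue measure. The only other use of the input law was to obtain \eqref{eq:clt}. Here $\imath_n=\log p^n(Z^n)$ does not involve the input, so \eqref{eq:clt} and \eqref{eq:margin} hold for every code. This proves the first claim.

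If $\beta>\frac12$, the densities in question lie in $\calF_{\beta,r}$ for every $r$, and $\kappa\le1$ for large $r$. Lemma~\ref{lem:hist} then applies as in Section~\ref{sec:proofsecond}.

If $\beta<\frac12$, choose $b\in(\frac12,\frac1{1+2\beta})$ and then $\gamma>1$ with $2\beta\gamma<1/b-1$. Use the construction of Section~\ref{sec:proofrough} with $h_j$ proportional to $j^{-\gamma}$ and $\sum_j2h_j=1$. The series in \eqref{eq:modulus} converges. The variable $\log p_\theta(Z)$ is nonconstant, and it is square-integrable by Lemma~\ref{lem:hist}. The proof of \eqref{eq:goal} is unchanged, so condition (b) of Theorem~\ref{thm:reduction} fails.

\appendix

\subsection{Proof of Lemma~\ref{lem:tilt}}
The couplings with $\E[(S-\hat S)^2]\le D$ form a tight family. Distortion and mutual information are lower semicontinuous, so an optimal pair exists. It is not independent, because $D<\Var[S]$. Hence $\rmR>0$. The rate-distortion curve is convex, finite on $(0,\infty)$ and zero at $\Var[S]$, so its supporting slopes at $D$ are negative.

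By the choice of $\lambda$, every coupling has $I(S;\hat S)+\lambda\E[(S-\hat S)^2]\ge\rmR+\lambda D$. The optimal pair must attain equality, so its distortion is $D$. For a probability measure $\mu'$, the Gibbs variational principle gives
\begin{align}
\Psi(\mu')&:=-\E\Big[\log\int e^{-\lambda(S-y)^2}\mu'(\mathrm dy)\Big]\\
&=\min_{P_{\hat S|S}}\big\{\mathrm D(P_{\hat S|S}\|\mu'|P_S)+\lambda\E[(S-\hat S)^2]\big\}\ge\rmR+\lambda D.
\end{align}
For $\mu'=\mu$ the optimal pair attains this lower bound, so its kernel is the Gibbs kernel. This proves (i) and shows that $\mu$ minimizes $\Psi$.

Let $H$ be the variable inside the expectation in (ii). Comparing $\mu$ with $(1-t)\mu+t\delta_y$ gives $\E[\log(1-t+tH)]\le0$. Divide by $t$ and apply Fatou's lemma as $t\downarrow0$ to obtain $\E[H]\le1$.

For (iii), integrate (ii) against the Cauchy density in $y$. This gives $\E[e^{\jmath(S)}/(1+S^2)]<\infty$. Since $\jmath\ge-\lambda D$ and $\log(1+S^2)$ is square-integrable, so is $\jmath(S)$. Next let $\zeta:=\jmath(S)+\lambda D-\lambda(S-\hat S)^2$. By (i), $\E[e^{-\zeta}]=1$, so the negative part $\zeta^-$ is square-integrable. The bound $\lambda(S-\hat S)^2\le\jmath(S)+\lambda D+\zeta^-$ gives the fourth moment. Finally, if $v=0$, the positive density in (i) is $\mu$-almost surely constant for almost every $s$. Then $S$ and $\hat S$ are independent, a contradiction.

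\subsection{The Cost of Describing a Type}
\begin{lemma}
\label{lem:type}
Let $W_i$ be i.i.d.\ with $\E[|W_1|^r]<\infty$, where $r\ge2$. Let $h=\Theta(m^{-c})$ for some $c\in(0,1)$. If $x\in\bbZ^m$ is a random vector with $|hx_i-W_i|\le h$ for all $i$, then $\Gamma(x)=\oP(b_m)$, where $b_m:=(mh^{-r})^{1/(r+1)}$.
\end{lemma}
\begin{proof}
Take $m$ large enough that $h\le1$. We have $\Lambda=\OP(\log m)$, so the first term in \eqref{def:gamma} is $\oP(b_m)$.

Fix $B\ge1$, and let $l_0$ be the least integer with $2^{l_0}\ge(B+1)/h$. Shell $l$ contributes at most $2^l\log(m+1)$ to \eqref{def:gamma}. So the shells $l\le l_0$ contribute $O(h^{-1}\log m)$. This is $o(b_m)$, since $hb_m=(mh)^{1/(r+1)}$ grows polynomially.

An entry in a shell $l>l_0$ has $|W_i|\ge B$ and $2^{l-1}\le|x_i|\le2|W_i|/h$. Thus
\begin{align}
n_l\le M2^{-rl}\quad(l>l_0),\qquad M:=(4/h)^r\sum_{i\le m}|W_i|^r1\{|W_i|\ge B\}.
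\end{align}
If $M=0$, these shells contribute nothing. Otherwise let $y_l:=2^lM^{-1/(r+1)}$. For $\tau\in(0,1)$, use $\log(1+y)\le y^\tau/\tau$ and $\log(1+y)\le y^{1-\tau}/(1-\tau)$ to get, for each occupied shell,
\begin{align}
\log\binom{2^l+n_l-1}{n_l}&\le2^l\log\Big(1+\frac{n_l}{2^l}\Big)+n_l\log\Big(1+\frac{2^l}{n_l}\Big)\\
&\le\frac{2^{l(1-\tau)}n_l^\tau}{\tau(1-\tau)}\le\frac{M^{1/(r+1)}\,y_l^{1-\tau(r+1)}}{\tau(1-\tau)}.
\end{align}
Take $\tau=1/(2r+2)$ when $y_l\le1$ and $\tau=2/(r+1)$ otherwise. Summing two geometric series bounds the contribution of all shells $l>l_0$ by $C_rM^{1/(r+1)}$, where $C_r$ depends only on $r$. By the law of large numbers,
\begin{align}
M/b_m^{r+1}\to4^r\,\E[|W_1|^r1\{|W_1|\ge B\}].
\end{align}
The limit can be made arbitrarily small by increasing $B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
Given $S^k$, the index $J$ is geometric with mean $1/\pi_k(\mathcal B)$, where $\mathcal B:=\{\hat s^k:d(S^k,\hat s^k)\le D\}$. It therefore suffices to show that $-\log\pi_k(\mathcal B)\le\jmath_k+\oP(\sqrt k)$.

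Fix $\eta>0$, and choose $h=2^{-\nu}$ with $\eta\sqrt k/4<kh^2\le\eta\sqrt k$. Let $(S_i,\hat S_i)$ be i.i.d.\ copies of the optimal pair, and put $d_i:=(S_i-\hat S_i)^2$. Independently round each $\hat S_i$ at random to an adjacent point $\tilde S_i$ of $h\bbZ$, with conditional mean $\hat S_i$. Consider the events
\begin{align}
\mathcal E_1&:=\Big\{-3\eta\sqrt k\le\sum_id_i-kD\le-2\eta\sqrt k\Big\},\\
\mathcal E_2&:=\Big\{\|S^k-\tilde S^k\|^2\le\sum_id_i+2\eta\sqrt k\Big\},\\
\mathcal E_3&:=\big\{\Gamma(\tilde S^k/h)\le\eta\sqrt k\big\}.
\end{align}
The squared rounding errors sum to at most $\eta\sqrt k$. The cross term $\sum_i(S_i-\hat S_i)(\hat S_i-\tilde S_i)$ has mean zero and variance at most $kDh^2$. Hence $\Pr\{\mathcal E_2\}\to1$. Lemma~\ref{lem:type}, with $W_i=\hat S_i$, $r=2$ and $c=\frac14$, has $b_k=\Theta(\sqrt k)$ and gives $\Pr\{\mathcal E_3\}\to1$.

To handle $\mathcal E_1$, write $\bar d_i:=\E[d_i|S_i]$. By Lemma~\ref{lem:tilt}, the sequence $\xi_k:=k^{-1/2}\sum_i(\bar d_i-D)$ is tight. For almost every source sequence, the strong law shows that the average conditional variance of $d_i-\bar d_i$ tends to $v>0$. Applied to truncated second moments, it also gives Lindeberg's condition. So the conditional distribution function of $k^{-1/2}\sum_i(d_i-\bar d_i)$ converges uniformly to that of $\calN(0,v)$, and
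\begin{align}
\Pr\{\mathcal E_1|S^k\}=\rmQ\Big(\frac{2\eta+\xi_k}{\sqrt v}\Big)-\rmQ\Big(\frac{3\eta+\xi_k}{\sqrt v}\Big)+\oP(1).
\end{align}
The difference of Gaussian tails is bounded away from zero when $\xi_k$ is bounded. Consequently, with probability tending to one, $\Pr\{\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3|S^k\}\ge1/k$.

Fix such an $S^k$. Replace the conditional law of $\hat S^k$ by $\mu^k$, keeping the rounding kernel. By Lemma~\ref{lem:tilt}(i), the likelihood ratio of the old law to the new one is at most $e^{\jmath_k+3\lambda\eta\sqrt k}$ on $\mathcal E_1$. Under the new law, $\tilde S^k/h$ is i.i.d.\ with some mass function $w$. Since $\tilde S^k\in\mathcal B$ on $\mathcal E_1\cap\mathcal E_2$,
\begin{align}
w^k\big\{x:hx\in\mathcal B,\ \Gamma(x)\le\eta\sqrt k\big\}\ge k^{-1}e^{-\jmath_k-3\lambda\eta\sqrt k}.
\end{align}
By \eqref{eq:dominate}, $-\log\pi_k(\mathcal B)\le\jmath_k+(3\lambda+1)\eta\sqrt k+\log(k\nu(\nu+1))$. As $\nu=O(\log k)$ and $\eta$ is arbitrary, the lemma follows.

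\subsection{Proof of Lemma~\ref{lem:hist}}
We first check admissibility. Let $g:=\sqrt p$ and $g_t(z):=t^{-1}\int_0^tg(z+u)\,\mathrm du$. Then $g_t\le t^{-1/2}$ and $\int(g-g_t)^2\le Kt^{2\beta}$. On $\{p>4/t\}$ we have $g\le2(g-g_t)$, so $\Pr\{p(Z)>4/t\}\le4Kt^{2\beta}$. Thus the positive part of $\log p(Z)$ is square-integrable. So is the negative part, because $\E[1/((1+Z^2)p(Z))]\le\pi$.

Let $p_t$ be the density obtained by averaging $p$ over each interval $[jt,(j+1)t)$. Suppose that the two halves of an interval of the $2t$-grid have masses $x$ and $y$. Its contribution to $\mathrm D(p_t\|p_{2t})$ is
\begin{align}
x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}\le\frac{(x-y)^2}{x+y}\le2(\sqrt x-\sqrt y)^2.
\end{align}
By the triangle inequality, $(\sqrt x-\sqrt y)^2$ is at most the integral of $(g(z+t)-g(z))^2$ over the left half. Hence $\mathrm D(p_t\|p_{2t})\le2Kt^{2\beta}$. The chain rule along nested partitions and lower semicontinuity give
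\begin{align}
\mathrm D(p\|p_h)\le\sum_{l\ge1}\mathrm D(p_{h2^{-l}}\|p_{h2^{-l+1}})\le Ch^{2\beta}.\label{eq:bias}
\end{align}

For $h=2^{-\nu}$, \eqref{eq:dominate} shows that the redundancy of $q^*$ satisfies
\begin{align}
\Delta_n\le\log\frac{p^n(Z^n)}{p_h^n(Z^n)}+\Gamma(\lfloor Z^n/h\rfloor)+\log(\nu(\nu+1)).
\end{align}
Let $c:=(1-\alpha)/(2\beta)$. Then $0<c<1$ and $(1+rc)/(r+1)=\alpha$. Fix $\eta>0$, and choose $h\in(\eta n^{-c}/2,\eta n^{-c}]$. The last two terms are $\oP(n^\alpha)$ by Lemma~\ref{lem:type}. The negative part of a log-likelihood ratio has mean at most one. So by \eqref{eq:bias}, the positive part of the first term has mean at most $C\eta^{2\beta}n^\alpha+1$, with $C$ independent of $\eta$. Apply Markov's inequality and let $\eta\downarrow0$ to get $\Delta_n\le\oP(n^\alpha)$. The lower tail is controlled by \eqref{eq:nonneg}.

\subsection{Proof of Lemma~\ref{lem:channel}}
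Part (i) needs proof only for spherical inputs. Let $f_j$ be the chi-squared density with $j$ degrees of freedom. The ratio of the density of $m$ spherical coordinates to the Gaussian density is $f_{n-m}(n-\|x^m\|^2/P)/f_n(n)$. Stirling's formula gives $\sup f_j\le C/\sqrt j$ for $j\ge2$, and $f_n(n)\ge1/(C\sqrt n)$. This proves the bound for the input. Convolving with $p^m$ gives the bound for the output.

For (ii), put $\ell:=-\log p_Y$ and $Y:=G+Z$. The function $\ell$ is smooth and bounded below, and
\begin{align}
\ell'(y)=\frac{\E[G|Y=y]}P,\qquad\ell''(y)=\frac1P-\frac{\Var[G|Y=y]}{P^2}\le\frac1P.
\end{align}
It follows that $\rmF=\E[\ell'(Y)^2]\le1/P$ and $\E[G\ell'(Y)]=P\rmF$. Since $p_Y\in\calF_{1,2}$, Lemma~\ref{lem:hist} gives $\E[\ell(Y)^2]<\infty$. The limit for i.i.d.\ inputs is now the ordinary central limit theorem.

For spherical inputs, write $X^n=(1+\tau_n)G^n$, where the $G_i$ are i.i.d.\ $\calN(0,P)$ and
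\begin{align}
\tau_n=\frac{\sqrt{nP}}{\|G^n\|}-1=-\frac1{2nP}\sum_{i\le n}(G_i^2-P)+\OP(1/n).
\end{align}
The functions $\psi_i(t):=\ell((1+t)G_i+Z_i)-t^2G_i^2/(2P)$ are concave. Each $\psi_i(t)$ is integrable, because $\ell$ is bounded below and $\psi_i$ lies under its tangent at zero. For $0<|t|\le\delta$, the quotient $(\psi_i(t)-\psi_i(0))/t$ lies between its values at $t=\pm\delta$. By monotone convergence, the means of these two values tend to $\E[\psi_i'(0)]=P\rmF$ as $\delta\downarrow0$. The law of large numbers therefore gives $\sum_i(\psi_i(\tau_n)-\psi_i(0))=n\tau_n(P\rmF+\oP(1))$. Since $\tau_n^2\|G^n\|^2=\OP(1)$,
\begin{align}
\imath_n=\sum_{i\le n}\Big(\imath(G_i,Z_i)-\frac{\rmF}2(G_i^2-P)\Big)+\oP(\sqrt n).
\end{align}
Gaussian integration by parts gives $\mathrm{Cov}(\imath(G,Z),G^2)=P\,\E[G\ell'(Y)]=P^2\rmF$. Each summand thus has mean $\rmI$ and variance $\rmV_{\mathrm c}^{\mathrm{iid}}-P^2\rmF^2/2=\rmV_{\mathrm c}^{\mathrm{sp}}$, which proves the limit.

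If this variance were zero, then $\ell(x+z)-\rmF x^2/2$ would be constant in $x$ for at least two values of $z$. We would then have $\ell'(y)=\rmF(y-z)$ for all $y$ and both values of $z$, which is impossible because $\rmF>0$. Hence $\rmV_{\mathrm c}^{\mathrm{iid}}\ge\rmV_{\mathrm c}^{\mathrm{sp}}>0$.

\end{document}
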